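\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}

\title{Understanding Excess Risk of Federated Learning:\\ a Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), clients with different data train one shared model, which is then judged on samples it has not seen. \citet{zeng} bound the minimum excess risk of this model, for server SGD and for server momentum, by balancing model stability against gradient norms. Their theorem is false as printed: it needs enough samples and enough rounds, and its learning rate conditions conflict. This paper repairs these hypotheses, shows by one-dimensional examples that each needs repair, and gives a short proof of both bounds with their right-hand sides unchanged. The proof never compares two training runs. Under the Polyak--{\L}ojasiewicz (PL) condition, we apply the PL inequality to a partly resampled dataset, which bounds the excess risk of any model by its gradient norm and a sampling term. One descent estimate then handles both server updates. In this case we obtain the exact order of the sample size at which the bounds become true. Under the weaker, trajectory-wise condition of the original paper, they hold for polynomially large samples.
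\end{abstract}

\section{Introduction}

Federated Learning (FL) fits a model to data that stay with their owners \citep{mcmahan}. Each client takes several gradient steps on its own samples, and a server combines the results, often with momentum \citep{reddi}. The test loss therefore reflects the drift between heterogeneous clients as well as the difference between the samples and the population.

Convergence analysis measures the first effect, and algorithmic stability is the usual tool for the second \citep{hardt,leiying20}. The Libra framework of \citet{zeng} treats them together. Its main result, Theorem~4 of that paper, bounds the smallest excess risk along the trajectory. The argument couples two runs on neighboring datasets, solves local and global stability recursions, adds a convergence bound and tunes the sum. It then repeats the server-side analysis for momentum. We know of no other proof. To pass from gradients to function values, the argument assumes gradient domination. This suggests asking whether that assumption can also replace the stability analysis.

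\textbf{Contributions.}
We show that it can. Theorem~\ref{thm:resample} bounds the excess risk by resampling a constant fraction of the data while the model is held fixed. Theorem~\ref{thm:conv} bounds the gradient norms for both server updates at once. A single choice of learning rate then gives the two Libra bounds (Theorem~\ref{thm:main}). All proofs are self-contained.

We do not prove the literal statement of \citet{zeng}, because Section~\ref{sec:examples} refutes it. Our statement adds lower bounds on the sample size and on the number of rounds, and it omits two learning rate conditions. The same section shows why these changes are needed. Appendix~A credits the earlier ideas that we use.

\section{Problem Formulation}

There are $N$ clients. Client $i$ holds $n_i\ge2$ samples $z_{ij}\sim\mathcal P_i$, and all samples in the dataset $\cD$ are independent. The loss $\ell(\cdot;z)$ is nonnegative and $L$-smooth on $\mathbb R^d$. The population and empirical risks are
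\[
F=\frac1N\sum_iF_i,\quad F_i(x)=\E_{z\sim\mathcal P_i}\ell(x;z),\qquad
f=\frac1N\sum_if_i,\quad f_i(x)=\frac1{n_i}\sum_j\ell(x;z_{ij}).
\]
Let $n=\sum_in_i$. The effective sample size $n_e=N^2/\sum_in_i^{-1}$ equals $n$ when the clients have equal sizes.

Training starts from a fixed $x^0$ with $F(x^0)<\infty$ and from $m^{-1}=0$. Round $t=0,\dots,T-1$ is
\begin{align*}
\textbf{Client:}&\quad x_i^{t,0}=x^t,\qquad x_i^{t,k+1}=x_i^{t,k}-\eta_lg_i^{t,k}\quad(0\le k<K);\\
\textbf{Server:}&\quad d^t=\frac1N\sum_i(x^t-x_i^{t,K}),\qquad m^t=\beta m^{t-1}+\nu d^t,\qquad x^{t+1}=x^t-\eta_gm^t.
\end{align*}
Here $g_i^{t,k}$ is the gradient at $x_i^{t,k}$ on a batch of $b$ local samples, whose indices are drawn afresh and independently of $\cD$. We allow $0\le\beta<1$ and $\nu>0$. Server SGD is the case $\beta=0$, $\nu=1$.

\textbf{Excess risk.}
For a random model $x$, put
\[
\cE(x)=\E[F(x)-\inf f]=\underbrace{\E[F(x)-f(x)]}_{\cE_G(x)}+\underbrace{\E[f(x)-\inf f]}_{\cE_O(x)},
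\qquad \cE_{\min}=\min_{0\le t\le T}\cE(x^t).
\]
Let $\cF>0$ be an upper bound on $\cE_O(x^0)=\cE(x^0)$. The following assumptions are those of \citet{zeng}. The first two hold for almost every dataset, at all $x$ and for all $i$.

\begin{assumption}\label{as:local}
A batch gradient of client $i$ has mean $\nabla f_i(x)$ and variance at most $\sigma_l^2$. As in Appendix~C of \citet{zeng}, this includes batches of size one: $\frac1{n_i}\sum_j\|\nabla\ell(x;z_{ij})-\nabla f_i(x)\|^2\le\sigma_l^2$.
\end{assumption}
\begin{assumption}\label{as:global}
$\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}\label{as:dom}
The run under consideration satisfies $\cE_O(x^t)\le C\,\E\|\nabla f(x^t)\|^2$ for every $t$.
\end{assumption}

Assumption~\ref{as:dom} is the hypothesis of their Corollary~1. They motivate it by the PL condition
\begin{equation}\tag{PL}
f(x)-\inf f\le C\|\nabla f(x)\|^2\quad\text{for all $x$, almost surely},
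\end{equation}
which implies it. We treat both. Since $C$ may be increased, we take $LC\ge1$.

\textbf{The Libra bound.}
Fix $c>0$. The learning rate conditions of \citet[Theorems~2--4]{zeng} are
\begin{align*}
&\text{(S1)}\ \ \eta_l\le\tfrac1{8KL},\ \ \eta_l\eta_g\le\min\big\{\tfrac1{480KL},\sqrt{c/T}\big\};
&&\text{(S2)}\ \ \eta_l\le\tfrac1{\sqrt TKL};\\
&\text{(S3)}\ \ \eta_g\le\sqrt{c/t}\ \text{ in round }t;
&&\text{(S4)}\ \ \eta_l=\Theta\big(\tfrac1{KL}\big).
\end{align*}
Note that (S2) and (S4) are compatible only for bounded $T$. Their Theorem~4 asserts that a tuned learning rate gives $\cE_{\min}=\cO(\cB)$, where
\begin{equation}\label{eq:B}
\cB=\sqrt{\frac{\beta_-\sigma_K^2\cF}{KT}}+\frac{\beta_-\sigma_K^2}{T}
+\Big(\frac{\sigma_n^2\cF^2}{M}\Big)^{1/3}+\frac{\cF}{K\sqrt{cT}},
\qquad M=\frac{Kc\,T^{1-\nu^2c\psi}}{\beta_+}.
\end{equation}
Here $\sigma_K^2=\sigma_l^2+K\sigma_g^2$, $\sigma_n^2=\sigma_l^2+\sigma_g^2/n$, $\psi=(1+4\eta_lL)^K\in(1,2)$, $\beta_-=1-\beta^T$ and $\beta_+=(1+\beta)^T$. This is their bound for momentum, and $\beta=0$, $\nu=1$ gives their bound for server SGD.

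\section{Understanding Excess Risk through Gradient Norms}

The proof has three steps: (i) reduce the excess risk to the gradient norm; (ii) bound the gradient norm; (iii) choose the learning rate. Complete proofs are in Appendices~B and~C.

\subsection{Reducing Excess Risk to Gradient Norms}

\begin{theorem}[Excess risk via resampling]\label{thm:resample}
Under Assumption~\ref{as:local} and (PL), every square-integrable model $x$, however it depends on the data, satisfies
\[
\cE(x)\le32LC^2\Big(\E\|\nabla f(x)\|^2+\frac{\sigma_l^2}{n_e}\Big).
\]
\end{theorem}

\noindent\textbf{Sketch of proof}\quad
Redraw each sample with probability $p$ and leave $x$ where it is. The new empirical risk has the same expected minimum as the old one, so its expected suboptimality at $x$ is at least $p\,\cE(x)$. Its squared gradient contains $\cE(x)$ only with a factor of order $p^2$. For a small constant $p$, the PL inequality can therefore be solved for $\cE(x)$.

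\medskip
If only Assumption~\ref{as:dom} is available, we use a cruder fact instead: samples that were never drawn contribute nothing to the generalization gap.

\begin{theorem}[Generalization gap via unused samples]\label{thm:unused}
Under Assumption~\ref{as:local}, for $t\le T$,
\[
\cE_G(x^t)\le\frac{3\sigma_l\,bKT}{\min_in_i}\,\E\|x^t-x^0\|.
\]
\end{theorem}

\subsection{Gradient Norms Analysis}

Define the effective server step, the scaled local step and the contraction rate by
\[
\eta=\frac{\nu K\eta_l\eta_g}{1-\beta},\qquad a=KL\eta_l,\qquad\lambda=\frac{\eta}{8C}.
\]

\begin{theorem}[Gradient norms for both server updates]\label{thm:conv}
Let Assumptions~\ref{as:local}--\ref{as:dom} hold, with $a\le1/8$ and $L\eta\le(1-\beta)^2/9$. Let $G^2$ be the average of $\E\|\nabla f(x^t)\|^2$ over $0\le t<T$ with weights $(1+\lambda)^t$. Then
\[
G^2\le\frac{\cF}{C\big((1+\lambda)^T-1\big)}+10\,(L\eta+a^2)\frac{\sigma_K^2}{K}.
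\]
\end{theorem}

\noindent\textbf{Sketch of proof}\quad
We apply the descent inequality to the sequence that takes each aggregated step in full, without the delay caused by momentum. All errors are measured in one weighted norm on whole trajectories. In this norm the client drift and the momentum lag each follow from a triangle inequality.

\subsection{Bounding the Minimum Excess Risk}

Put $V=\sigma_K^2/(KT)$, read $\cF/0$ as $\infty$, and choose
\begin{equation}\label{eq:choice}
R=2+\min\big\{\sqrt{\cF/V},\,K\sqrt{cT}\big\},\qquad r=\log_2R,\qquad
\eta_l\eta_g=\frac{8C(1-\beta)\,r}{\nu KT}.
\end{equation}

\begin{theorem}[The Libra bound]\label{thm:main}
There is a constant $A=A(L,C,c,\beta,\nu)$ with the following property. Let the learning rates satisfy \eqref{eq:choice}, let Assumptions~\ref{as:local}--\ref{as:dom} hold, and suppose that either
\begin{itemize}
\item[(a)] $T\ge A\log_2(2K)$ and $\eta_l$ is any rate satisfying (S2), or
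\item[(b)] $T\ge A\log_2^2(2K)$ and $\eta_g=\sqrt{c/T}$, so that (S3) holds.
\end{itemize}
Then (S1) holds, and the following are true for server SGD and for server momentum.
\begin{enumerate}
\item If $\min_in_i\ge bKT^2R$, then $\cE_{\min}=\cO(\cB)$.
\item Under (PL), $\cE_{\min}=\cO\big(\cB+\min\{\cF,\sigma_l^2/n_e\}\big)$ for all sample sizes, and $\cE_{\min}=\cO(\cB)$ whenever $n_e\ge\min\{T,M\}$.
\end{enumerate}
In case (a) the implied constants depend only on $L$ and $C$. In case (b) they also depend on an upper bound for $(1-\beta)/(\nu\sqrt c)$, which can be taken to be $1/\sqrt c$ for the usual choices $\nu=1$ and $\nu=1-\beta$.
\end{theorem}

\noindent\textbf{Sketch of proof}\quad
With \eqref{eq:choice}, Theorem~\ref{thm:conv} reads $G^2=\cO(\cF/R+RV)$. This is covered by the first, second and fourth terms of $\cB$. Theorem~\ref{thm:resample} or~\ref{thm:unused} converts it into a bound on the excess risk.

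\begin{remark}[Sharpness]
By Section~\ref{sec:examples}, the threshold $\min\{T,M\}$ and the powers of $\log K$ in (a) and (b) have the best possible order. Moreover, (S2) and (S3) cannot be imposed together, and (S4) cannot be kept.
\end{remark}

\section{Discussions}

\textbf{Reading the cube-root term.}
In \citet{zeng}, the third term of $\cB$ represents the growing distance between two runs. Our proof uses it only to cover the sampling error $\min\{\cF,\sigma_l^2/n_e\}$. More rounds or more local steps cannot remove that error, which is why a condition on the sample size is needed.

\textbf{Comparing the server updates.}
When $n_e\ge T$, or under the sample condition of part~1, the proof does not use the third term at all, so the exponential factor $\beta_+$ disappears. The two server updates then have guarantees of the same order, and these bounds do not rank them.

\section{Evaluation on Examples}\label{sec:examples}

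All three examples are one-dimensional and satisfy Assumptions~\ref{as:local}--\ref{as:dom} and (PL) with $C=1$. The constant $c$ is fixed.

\textbf{Samples are needed.}
Let $N=1$, $x^0=0$ and $\ell(x;z)=\frac12(x-z)^2$, with $z$ uniform on $\{\pm1\}$. Then $L=\sigma_l=1$, $\sigma_g=0$, $F(x)=\frac12(1+x^2)$ and $\E\inf f=\frac12-\frac1{2n}$. Every algorithm thus has $\cE_{\min}\ge\frac1{2n}$, and we may take $\cF=\frac1{2n}$. It follows that
\[
\frac{\cB}{\cE_{\min}}\le\sqrt{\frac{2n}{KT}}+\frac{2n}T+\Big(\frac{2n}M\Big)^{1/3}+\frac1{K\sqrt{cT}}.
\]
The right side tends to $0$ whenever $n/\min\{T,M\}\to0$, and then the Libra bound fails for all learning rates. For server SGD with $c<1/2$, it suffices to fix $n$ and $K$ and let $T\to\infty$. For arbitrary $c,\beta,\nu$, let $K$ also grow fast enough.

\textbf{Rounds are needed, and (S2) conflicts with (S3).}
Use the same loss with $z=0$ and $x^0=1$, and run server SGD under (S1). We allow a rate $\eta_g^t$ that varies with the round. Now $\sigma_l=\sigma_g=0$, $\cF=\frac12$ and $\cB=1/(2K\sqrt{cT})$ for every $n$. Each round multiplies $x^t$ by
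\[
1-\eta_g^t\big(1-(1-\eta_l)^K\big)\ge1-K\eta_l\eta_g^t\ge e^{-2K\eta_l\eta_g^t}.
\]
Hence $\cE_{\min}\ge\frac12e^{-4S}$ with $S=\sum_tK\eta_l\eta_g^t$, and $\cE_{\min}=\cO(\cB)$ requires $4S\ge\ln(K\sqrt{cT})-\cO(1)$. Condition (S1) gives $S\le T/480$, so $T=\Omega(\log K)$ is necessary. Adding (S3) gives $S\le1+\sqrt{cT}/4$, so $T=\Omega(\log^2K)$ is necessary. Adding both (S2) and (S3) gives $S\le1+2\sqrt c$, so the bound fails as $K^2T\to\infty$. In particular, $T=64$, $\eta_l=1/(8K)$ and $K\to\infty$ refute the printed theorem with all of (S1)--(S4) in force.

\textbf{Condition (S4) leaves a bias.}
Let $N=K=2$ and $\ell(x;z)=\frac12x^2+1+z\sin(x+\frac\pi4)$, where one client always has $z=1$ and the other $z=-1$. Then $L=2$, $\sigma_l=0$, $\sigma_g=1$ and $F=f=\frac12x^2+1$. Fix any $\eta_l\in(0,\frac1{32}]$. The aggregated update $d(x)$ from a point $x$ is continuous and differs from $\eta_l(2-\eta_l)x$ by a bounded function, so it has a zero. That zero is not $0$, because $d(0)=\varepsilon\sin\varepsilon$ with $\varepsilon=\eta_l/\sqrt2$. Started there, the algorithm never moves. So $\cE_{\min}$ is a positive constant for all $\eta_g$, while $\cB\to0$ as $n\to\infty$ and then $T\to\infty$.

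\section{Conclusion}

Once their hypotheses are repaired, both Libra bounds follow from one descent estimate and a short comparison of empirical and population risk. Under the PL condition that comparison holds for any algorithm, so it can be combined with any other bound on gradient norms.

\appendix
\bigskip
\noindent Appendix~A covers earlier work and limitations. Appendix~B proves Theorems~\ref{thm:resample} and~\ref{thm:unused}. Appendix~C proves Theorems~\ref{thm:conv} and~\ref{thm:main}.

\section{Related Works \& Limitations}

\subsection{Related Works}

\textbf{Generalization under gradient domination.}
\citet{cp} showed that, for Lipschitz losses, the PL condition turns convergence into generalization for any algorithm. The closest result to Theorem~\ref{thm:resample} is that of \citet{leiying21}, who bound the generalization error for smooth losses by a term of order $C/n$ plus the optimization error. \citet{lsl} give PL risk bounds for mini-batch SGD. The form of Theorem~\ref{thm:resample} is therefore known. These works argue through stability under a change of one sample. Our proof redraws a constant fraction of the samples, and needs no second model, no quadratic growth and no projection onto minimizers. We have not seen this argument elsewhere, although the resampling operation is familiar from noise sensitivity \citep{bks}.

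\textbf{Algorithmic stability.}
The observation behind Theorem~\ref{thm:unused}, that a sample has no influence until it is drawn, comes from \citet{hardt}. \citet{zeng} build on the model stability of \citet{leiying20}. One gap in their argument lies in the global stability recursion of their Appendix~C. The requirement $(1+p)(1-\eta_g)^2\le1$ on their parameter $p$ forces $p=\cO(\eta_g)$ for small $\eta_g$, yet $1+p^{-1}$ is afterwards treated as a constant.

\textbf{Convergence of federated methods.}
Theorem~\ref{thm:conv} is a compact arrangement of standard tools. These are the auxiliary sequence for momentum \citep{ghadimi,yu}, geometric weights \citep{stich}, and a client drift estimate of the kind used by \citet{reddi}. \citet{shen} prove a PL rate of similar shape for FedInit, which includes FedAvg, and combine it with uniform stability.

\subsection{Limitations}

We do not claim that the sample size in part~1 of Theorem~\ref{thm:main} is optimal. As in the proof of \citet{zeng}, we exclude $\beta=1$, assume that all clients participate, and tune the learning rate using problem constants.

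\section{Generalization without Coupled Runs}

A gradient step of size $1/L$ shows that every $L$-smooth function $\varphi$ satisfies
\begin{equation}\label{eq:self}
\|\nabla\varphi(x)\|^2\le2L\big(\varphi(x)-\inf\varphi\big).
\end{equation}
In particular $\|\nabla\ell(x;z)\|\le\sqrt{2L\ell(x^0;z)}+L\|x-x^0\|$. So we may differentiate $F$ under the expectation, $F$ is $L$-smooth, all iterates are square-integrable, and all expectations below are finite.

\begin{proof}[Proof of Theorem~\ref{thm:resample}]
Let $p=1/(8LC)$. Replace each $z_{ij}$ with probability $p$ by a fresh draw from $\mathcal P_i$, independently of everything else. Call the new samples $\tilde z_{ij}$ and their empirical risks $\tilde f_i$ and $\tilde f$. The new dataset has the law of $\cD$. It therefore satisfies Assumption~\ref{as:local} and (PL), and $\E\inf\tilde f=\E\inf f$. Given $(\cD,x)$, the mean of $\tilde f$ is $(1-p)f+pF$. Hence
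\begin{equation}\label{eq:key}
p\,\cE(x)\le(1-p)\cE_O(x)+p\,\cE(x)=\E\big[\tilde f(x)-\inf\tilde f\big]\le C\,\E\|\nabla\tilde f(x)\|^2.
\end{equation}
We split the last expectation into squared mean and variance, both conditional on $(\cD,x)$.

For the mean, note that $\inf F\ge\E\inf f$. So \eqref{eq:self} gives $\E\|\nabla F(x)\|^2\le2L\,\cE(x)$, and
\[
\E\|(1-p)\nabla f(x)+p\nabla F(x)\|^2\le2\,\E\|\nabla f(x)\|^2+4Lp^2\cE(x).
\]
For the variance, fix $i$. The vectors $v_j=\nabla\ell(x;\tilde z_{ij})$ are conditionally independent, with average $\bar v=\nabla\tilde f_i(x)$. Write $\Var$ for the conditional mean squared distance from the conditional mean. By Assumption~\ref{as:local},
\[
\sigma_l^2\ge\frac1{n_i}\sum_j\Var(v_j-\bar v)=\frac{n_i-1}{n_i^2}\sum_j\Var(v_j)=(n_i-1)\Var(\bar v).
\]
The clients are conditionally independent and $n_i-1\ge n_i/2$, so $\Var(\nabla\tilde f(x))\le2\sigma_l^2/n_e$. Since $4LCp^2=p/2$, inequality \eqref{eq:key} becomes
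\[
\frac p2\,\cE(x)\le2C\Big(\E\|\nabla f(x)\|^2+\frac{\sigma_l^2}{n_e}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unused}]
Fix $x$, and let $v,v'$ lie in the support of $\nabla\ell(x;z)$ for $z\sim\mathcal P_i$. With positive probability, $\lfloor n_i/2\rfloor$ of the client's sample gradients lie in any given neighborhood of $v$, and the rest in any given neighborhood of $v'$. Assumption~\ref{as:local} therefore gives $\frac29\|v-v'\|^2\le\sigma_l^2$, so $\|\nabla\ell(x;z)-\nabla F_i(x)\|\le3\sigma_l$ almost surely. Applying this on a countable dense set of points shows that $\phi_{ij}=F_i-\ell(\cdot;z_{ij})$ is almost surely $3\sigma_l$-Lipschitz. As $\E\phi_{ij}(x^0)=0$,
\[
\cE_G(x^t)=\frac1N\sum_i\frac1{n_i}\sum_j\E\big[\phi_{ij}(x^t)-\phi_{ij}(x^0)\big].
\]
Condition on all batch indices. If $z_{ij}$ is never drawn, it is independent of $x^t$ and its term has mean zero. Each client has at most $bKT$ other terms, and each of these is at most $3\sigma_l\|x^t-x^0\|$.
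\end{proof}

\section{From Gradient Norms to the Minimum Excess Risk}

\subsection{Step 1: Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $w_t=(1+\lambda)^t$ and $W=\sum_{t<T}w_t$, so that $\eta W=8C((1+\lambda)^T-1)$. On random sequences we use the inner product $\langle X,Y\rangle_w=\frac1W\sum_{t<T}w_t\E\langle X^t,Y^t\rangle$ and its norm $|\cdot|_w$. Thus $G=|\nabla f(x)|_w$. Put
\[
u^t=\frac{d^t}{K\eta_l}=\frac1{NK}\sum_{i,k}g_i^{t,k},\qquad
h^t=\frac1{NK}\sum_{i,k}\nabla f_i(x_i^{t,k}),\qquad
\delta=|h-\nabla f(x)|_w.
\]
The errors $g_i^{t,k}-\nabla f_i(x_i^{t,k})$ are martingale differences, so their partial sums over $k$ have norm at most $\sqrt K\sigma_l$. In particular $|u-h|_w\le\sigma_l/\sqrt K$.

\textbf{Client drift.}
Let $\rho=\max_{i,\,k<K}|x_i^{\cdot,k}-x|_w$. Split each local gradient into $\nabla f_i(x^t)$, the change in $\nabla f_i$ since $x^t$, and the error. The triangle inequality gives
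\[
L\rho\le a\big(G+\sigma_g+L\rho+\sigma_l/\sqrt K\big).
\]
Since $\delta\le L\rho$ and $a\le1/8$,
\begin{equation}\label{eq:drift}
\delta^2\le\frac{3a^2}{(1-a)^2}\Big(G^2+\frac{\sigma_K^2}K\Big)\le\frac{G^2}{16}+4a^2\frac{\sigma_K^2}K.
\end{equation}

\textbf{Momentum lag.}
Let $q^t=\frac{\beta\eta_g}{1-\beta}m^{t-1}$ and $y^t=x^t-q^t$. The server update says that
\[
y^{t+1}=y^t-\eta u^t,\qquad q^{t+1}=\beta(q^t+\eta u^t),\qquad q^0=0.
\]
Hence $|q|_w\le\beta\sqrt{1+\lambda}\,(|q|_w+\eta|u|_w)$. From $\lambda\le L\eta\le1-\beta$ we get $\beta\sqrt{1+\lambda}\le(1+\beta)/2$, so $|q|_w\le2\eta|u|_w/(1-\beta)$. By the hypothesis on $\eta$,
\begin{equation}\label{eq:lag}
\tfrac94L^2|q|_w^2\le L\eta|u|_w^2.
\end{equation}

\textbf{Descent.}
Let $\Delta_t=\cE_O(y^t)\ge0$. Given the data and the earlier rounds, $y^t$ is fixed and $u^t-h^t$ has mean zero. Smoothness therefore gives
\[
\eta\,\E\langle\nabla f(y^t),h^t\rangle\le\Delta_t-\Delta_{t+1}+\tfrac12L\eta^2\,\E\|u^t\|^2.
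\]
Smoothness also gives $f(y^t)\le f(x^t)+\frac1{2L}\|\nabla f(x^t)\|^2+L\|q^t\|^2$. With Assumption~\ref{as:dom} and $LC\ge1$, this yields $\Delta_t\le C\,\E[2\|\nabla f(x^t)\|^2+L^2\|q^t\|^2]$. Summing by parts,
\[
\sum_{t<T}w_t(\Delta_t-\Delta_{t+1})\le\cF+\lambda\sum_{t<T}w_t\Delta_t\le\cF+\frac{\eta W}8\big(2G^2+L^2|q|_w^2\big).
\]
The last two displays give
\[
2\langle\nabla f(y),h\rangle_w\le\frac{2\cF}{\eta W}+\tfrac12G^2+\tfrac14L^2|q|_w^2+L\eta|u|_w^2.
\]
On the other hand, $|\nabla f(y)-\nabla f(x)|_w\le L|q|_w$, so
\[
2\langle\nabla f(y),h\rangle_w\ge G^2+|h|_w^2-\delta^2-2L|q|_w|h|_w\ge G^2+\tfrac12|h|_w^2-\delta^2-2L^2|q|_w^2.
\]
Comparing the two bounds and using \eqref{eq:lag},
\[
\tfrac12G^2+\tfrac12|h|_w^2\le\frac{2\cF}{\eta W}+\delta^2+2L\eta|u|_w^2
\le\frac{2\cF}{\eta W}+\delta^2+4L\eta|h|_w^2+4L\eta\frac{\sigma_l^2}K.
\]
Since $4L\eta\le\frac12$, the terms in $h$ can be dropped. Now \eqref{eq:drift} gives $\frac7{16}G^2\le\frac{2\cF}{\eta W}+4(L\eta+a^2)\sigma_K^2/K$, which implies the claim.
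\end{proof}

\subsection{Step 2: Excess Risk Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Learning rates.}
By \eqref{eq:choice}, $\eta=8Cr/T$ and $\lambda=r/T$. In case (a) we have $a\le1/\sqrt T$, and in case (b) we have $a=\frac{8LC(1-\beta)}{\nu\sqrt c}\cdot\frac r{\sqrt T}$. So (S1) and the hypotheses of Theorem~\ref{thm:conv} hold once $T\ge64$ and the quantities $r/T$ and $r/(K\sqrt T)$, and in case (b) also $r/\sqrt T$, are below a constant depending on $L,C,c,\beta,\nu$. A large enough $A$ ensures this, because
\[
1\le r\le\log_2(2K)+\log_2(1+\sqrt{cT})\qquad\text{and}\qquad\log_2(2K)\le K.
\]
We also take $A\ge1/(1-\beta)$, so that $\beta_-\ge1/2$.

\textbf{Gradient norm.}
As $\lambda\le1$, we have $(1+\lambda)^T\ge2^{\lambda T}=R$. Also $L\eta+a^2=\cO(r^2/T)$ and $r^2\le2R$. Theorem~\ref{thm:conv} gives
\[
G^2=\cO\Big(\frac\cF R+RV\Big)=\cO\Big(\sqrt{\cF V}+V+\frac{\cF}{K\sqrt{cT}}\Big)=\cO(\cB).
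\]
Fix $t<T$ with $\E\|\nabla f(x^t)\|^2\le G^2$.

\textbf{Part 1.}
Assumption~\ref{as:dom} gives $\cE_O(x^t)\le CG^2$. Next, $x^t-x^0=-\eta\sum_{s<t}(1-\beta^{t-s})u^s$. We have $\eta^2TW\le64C^2re^r=\cO(R^2)$, and $|u|_w\le G+\delta+\sigma_l=\cO(G+\sigma_K)$ by \eqref{eq:drift}. Since $w_s\ge1$, the Cauchy--Schwarz inequality gives
\[
\E\|x^t-x^0\|\le\eta\sqrt{TW}\,|u|_w=\cO\big(R\,(G+\sigma_K)\big).
\]
By Theorem~\ref{thm:unused} and the sample condition, $\cE_G(x^t)=\cO(\sigma_l(G+\sigma_K)/T)=\cO(G^2+\sigma_K^2/T)=\cO(\cB)$.

\textbf{Part 2.}
Theorem~\ref{thm:resample} at $x^t$, together with $\cE(x^0)\le\cF$, gives $\cE_{\min}=\cO(\cB+\min\{\cF,\sigma_l^2/n_e\})$. If $n_e\ge T$, the minimum is at most $\sigma_K^2/T\le2\cB$. If $n_e\ge M$, it is at most
\[
\cF^{2/3}\Big(\frac{\sigma_l^2}{n_e}\Big)^{1/3}\le\Big(\frac{\sigma_n^2\cF^2}M\Big)^{1/3}\le\cB.\qedhere
\]
\end{proof}

\end{document}
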